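# The Capacity of Evolvability: Exact Limits on Heritable Adaptation under Gaussian Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms such as evolvability ES search for a genome from which many behaviors can be evolved quickly. This paper determines how far that goal can be pushed. We consider every genotype–phenotype map, in every dimension, and every algorithm built from Gaussian mutation and selection, including those with populations, archives and full knowledge of the target. The largest number of behaviors that can each be reliably evolved from one seed within $n$ evaluations is $\exp((\kappa+o(1))n)$, where $\kappa\approx 0.2025$ is Rechenberg's progress constant for the (1+1)-ES on the sphere. If the evolved behavior must also survive $L$ generations without selection, we obtain the asymptotically exact trade-off between diversity, cost and heritability. A coding theorem follows: for tasks drawn from a distribution of entropy $H$, the best representation adapts in $(1+o(1))H/\kappa$ evaluations on average. We also determine the capacity of rank-based evolution strategies, which reaches $1/2$ nat per evaluation and no more.

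## 1 Introduction

A long-standing hope in evolutionary computation is that the right representation can make evolution far faster. Gajewski, Clune, Stanley and Lehman [1] pursued this hope directly. Their algorithm, evolvability ES, finds a neural network whose Gaussian mutants walk in nearly every direction, and ordinary evolution started from that network quickly settles on a chosen direction. They also sketched a construction that places two arbitrary policies within mutational reach of one network, and asked about larger families.

What is wanted from such a seed is that any behavior in a large repertoire can be *selected for* cheaply and then *inherited*. Displaying the repertoire among the offspring is not enough. For example, color the real line periodically with $K\ge3$ colors in very thin stripes. Every genome then has almost uniformly diverse offspring, yet none passes its color on. The basic question is therefore this: over all possible representations, how many behaviors can be evolvable from one seed, at a given cost and with a given heritability?

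This paper answers the question by joining three lines of work:

- the study of evolvable and expressive representations [1–3], which gives constructions;
- information-theoretic speed limits for selection [7–11], which give general upper bounds;
- the progress-rate theory of evolution strategies [13–16], which gives exact constants for particular algorithms on the sphere.

The main finding is that the sphere constants are the answer for *all* representations. No encoding, population structure or selection scheme extracts more from a Gaussian mutation, asymptotically, than a hill climber does on the sphere. The reason is that a genome stores only the sum of its mutations. Later mutations blur the nonlinear effects of an earlier one, so only its linear effect can be accumulated.

The results are:

1. a limit on how much selection can amplify the probability of any set of genomes (Theorem 1);
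2. the trade-off between diversity, cost and heritability (Theorem 2);
3. a coding theorem for adapting to a distribution of tasks (Theorem 3);
4. the capacity of evolution strategies with weighted recombination (Theorem 4).

Each capacity bound is matched by an explicit construction. Together they show that evolvability is a fixed budget, which a representation can distribute among behaviors as it likes but cannot enlarge.

## 2 Background

### 2.1 Evolvable and Expressive Representations

Evolvability search [2] and evolvability ES [1] score a genome by the diversity of its offspring. MAML [4] instead looks for parameters that adapt quickly to tasks from a given distribution. Meyerson, Qiu and Miikkulainen [3] proved that, with a suitable encoding, one application of a simple genetic operator can approximate any offspring distribution. One generation therefore imposes essentially no limit on diversity. We study the limit that appears over many generations.

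In biology, the frequency of a phenotype under neutral variation is known to influence what selection finds [5]. Trade-offs between the reliability of a phenotype and its adaptability have been studied in particular model maps, most recently in [6]. Theorems 1 and 2 are quantitative statements of both kinds that hold for every map.

### 2.2 Speed Limits for Selection

Kimura [7] and Worden [8] related the information gained by evolution to the amount of selection. Hledík, Barton and Tkačik [9] bounded the divergence between selected and neutral populations in a general setting. Watkins [10] treated selective breeding as a communication channel and counted the distinguishable outcomes a breeder can produce. We borrow that viewpoint. Teytaud and Gelly [11] proved lower bounds for comparison-based algorithms by counting selection outcomes. How much a controller can bias a random walk by choosing among proposed steps has also been studied on graphs [12].

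In our setting, counting gives $\log 2$ nats per evaluation, since a run of $n$ births can contain at most $2^n$ different sequences of birth ranks. A likelihood-ratio argument improves this to $1/e$. Proposition 2 shows that no argument valid for all mutation operators can do better. To our knowledge, the true limit for Gaussian mutation was not known.

### 2.3 Progress Rates of Evolution Strategies

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. On the high-dimensional sphere, the (1+1)-ES with normalized step size $v$ has normalized progress rate [13, 14]

$$
\rho(v)=\mathbb E\,(vG-v^2/2)_+=v\varphi(v/2)-\tfrac{v^2}{2}\Phi(-v/2),\qquad G\sim\mathcal N(0,1).
$$

Its maximum is

$$
\kappa=\max_{v\ge 0}\rho(v)\approx 0.2025 .
$$

The maximum occurs at $v\approx1.224$, where a fraction $q^*\approx0.27$ of mutations succeed. With optimal weighted recombination the corresponding rate is $1/2$ per evaluation [15].

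Rates of this kind are known to bound how fast specific strategies can approach a *point* in the search space [16]. Our targets are arbitrary measurable sets, since the genomes that produce a behavior may form any such set. Our algorithms may also keep and revisit arbitrarily many lineages.

## 3 Smoothed Neutral Potentials

We first describe the main tool informally. Score a genome by the logarithm of the probability that neutral mutation would carry it into the target. One mutation changes this score by a random amount $X$ with $\mathbb E e^X=1$. Whichever parent is chosen, the best score in the population rises by at most $X_+$.

If $X$ were Gaussian, it would have the form $vG-v^2/2$, and the expected rise would be $\rho(v)\le\kappa$. For an arbitrary target, however, $X$ need not be close to Gaussian.

We therefore average the score itself over $k$ further mutations. By Jensen's inequality, the averaged score still satisfies $\mathbb Ee^X\le1$. By Bessel's inequality, its Hessian is small in Hilbert–Schmidt norm, uniformly in the dimension and the target. Its increments are thus nearly Gaussian at every genome the algorithm could choose.

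The logarithmic score is standard in stochastic control [17], and smoothing a supersolution of a convex Bellman equation is an idea of Krylov [18]. Supplemental sections S2 and S3 carry out the argument.

## 4 Approach: Evolvability as a Capacity

### 4.1 Formal Description

Genomes are points of $\mathbb R^d$. The seed is the origin, and a mutation adds an independent $\mathcal N(0,I)$ vector. Write $\gamma_s=\mathcal N(0,sI)$ and $P_sF(x)=\int F(x+y)\,\gamma_s(dy)$. Thus $\gamma_m$ is the law of an unselected descendant after $m$ generations. Logarithms are natural, and implied constants are absolute unless stated otherwise.

A **representation** is a countable family of disjoint Borel sets $A_b\subseteq\mathbb R^d$, where $A_b$ contains the genomes with behavior $b$. This covers any network architecture, encoding and deterministic environment. By translation it also covers any seed, however much pretraining produced it.

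A **mutation–selection algorithm** with budget $n$ starts with the seed. At each of $n$ steps it chooses any genome produced so far and creates one mutant of it. The choice may be randomized and may depend on the whole history, on the representation and on the target. The **depth** of a genome is the number of mutations separating it from the seed.

With Gaussian mutation and no crossover, this class includes $(\mu,\lambda)$ and $(\mu+\lambda)$ selection, novelty search, MAP-Elites and evolvability search. The **(1+1)-ES** is the member that always mutates its current genome and replaces it when the mutant is fitter.

**Definition.** Let $L\ge0$ be an integer.

- A genome $x$ **holds $b$ for $L$ generations** if $P_L\mathbf 1_{A_b}(x)\ge\frac12$. For $L=0$ this means $x\in A_b$.
- A behavior is **$(n,L)$-evolvable** if some mutation–selection algorithm with budget $n$ produces such a genome with probability at least $\frac12$.
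- $K(n,L)$ is the supremum, over all dimensions and representations, of the number of $(n,L)$-evolvable behaviors.

### 4.2 Proof of Feasibility

We begin with a representation that will turn out to be optimal. It is a many-directional analogue of the ring of behaviors found in [1].

Split the genome as $(x,y)$ with $y\in\mathbb R^D$. Let $t(y)$ be the integer nearest to $|y|^2/D$. For large $D$, this number is very likely to equal the genome's depth. Give each behavior a weight $p_b>0$ and a unit vector $u_b$, with the $u_b$ nearly orthogonal. Define a behavior characteristic with coordinates

$$
\lambda_b(x,y)=v\,u_b\cdot x-\tfrac{v^2}{2}\,t(y)+\log p_b . \tag{1}
$$

A genome's behavior is the index of its largest coordinate, with ties broken by a fixed order. Task $b$ uses $\lambda_b$ as its fitness.

**Proposition 1.** *Let $p$ be a positive probability vector on $K$ behaviors, let $0<v\le2$, and let $\tau\ge1$ be an integer. Representation (1) can be built with $O(\tau^3+\tau^2\log K)$ genes so that the following holds. Suppose $n+L\le\tau$ and*

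$$
n\rho(v)-\tfrac{Lv^2}{2}\ \ge\ \log\tfrac1{p_b}+10v\sqrt{n+L}+8 . \tag{2}
$$

*Then after $n$ evaluations on task $b$, the (1+1)-ES holds $b$ for $L$ generations with probability at least $0.9$.*

The proof is in supplemental section S4.

## 5 Results

### 5.1 The Limit of Amplification

For $0<q<1$ define

$$
\psi(q)=\frac{\varphi(\Phi^{-1}(q))^2}{2q},
$$

and put $\psi(0)=\psi(1)=0$. Let $\bar\psi(q)=\psi(q)$ for $q\le\frac12$ and $\bar\psi(q)=(1-q)/\pi$ for $q\ge\frac12$. The function $\bar\psi$ is concave, and its maximum $\kappa$ is attained only at $q^*$ (Lemma S1).

**Theorem 1.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $0\le m\le n$. Let $A\subseteq\mathbb R^d$ be a Borel set with $\gamma_m(A)\le e^{-E_m}$, where*

$$
E_m=n\,\bar\psi(m/n)+Cn^{4/5}\log n .
$$

*Then any mutation–selection algorithm with budget $n$ produces a genome of depth $m$ in $A$ with probability at most $2n^{-3}$.*

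Selection can therefore reliably find only those targets that neutral drift reaches, at some depth, with probability at least $e^{-(\kappa+o(1))n}$. Nothing is assumed about the shape of the target or the dimension.

### 5.2 Diversity, Cost and Heritability

Define

$$
\mathcal C(n,L)=\max_{v\ge0}\Big[n\rho(v)-\frac{Lv^2}{2}\Big]=\max_{a\ge0}\frac{n^2\varphi(a)^2}{2\,(n\Phi(-a)+L)} . \tag{3}
$$

**Theorem 2.** *For all $n\ge n_0$ and $L\ge0$, with $\mathcal C=\mathcal C(n,L)$,*

$$
\mathcal C-O(\sqrt{\mathcal C}+1)\ \le\ \log K(n,L)\ \le\ \big(1+O(n^{-1/5}\log n)\big)\,\mathcal C+O(\sqrt{\mathcal C}+\log n).
$$

*In particular, $\log K(n,L)\sim\mathcal C(n,L)$ as $n\to\infty$ whenever $L=o(n^2/\log n)$. The lower bound is attained by the (1+1)-ES.*

Within this range there are two regimes. If $L\ll n$, then $\log K\sim\kappa n$, and heritability costs nothing to first order. If $L\gg n$, then $\log K\sim n^2/(4\pi L)$. In the second regime, a repertoire of $K$ behaviors that persist for $L$ generations costs about $\sqrt{4\pi L\log K}$ evaluations per adaptation.

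Theorem 1 also forces Rechenberg's success rate. Fix $\delta>0$. At most $e^{E_m}$ disjoint sets satisfy $\gamma_m(A_b)>e^{-E_m}$. Hence, for some $c_\delta>0$ and all large $n$, at most $e^{(\kappa-c_\delta)n}$ behaviors can be reached with probability above $1/n$ at depths $m$ with $|m/n-q^*|>\delta$. So a representation that attains the capacity reaches almost all of its repertoire only through lineages of about $0.27n$ mutations.

### 5.3 Adapting to a Distribution of Tasks

Meta-learning asks for a seed that adapts quickly on average. Given a representation, let $n(b)$ be the least $n$ for which $b$ is $(n,0)$-evolvable. Define the **neutral profile** of the seed by

$$
\nu(b)=\sum_{m\ge0}\frac{\gamma_m(A_b)}{(m+1)(m+2)} .
$$

This is the probability of behavior $b$ in an unselected descendant of random depth, so $\sum_b\nu(b)\le1$.

**Theorem 3.**

*(a) There is an absolute constant $C'$ such that, in every representation and for every $b$ with $n(b)<\infty$,*

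$$
\log\frac1{\nu(b)}\le\kappa\,n(b)+C'(1+n(b))^{5/6}.
$$

*(b) For every positive probability vector $p$ on finitely many behaviors, there is a representation in which, for all $b$,*

$$
\kappa\,n(b)\le\log\frac1{p_b}+O\Big(1+\sqrt{\log\tfrac1{p_b}}\Big).
$$

*(c) If $p$ has entropy $H$, then the infimum of $\sum_bp_b\,n(b)$ over all representations is $H/\kappa+O(1+H^{5/6})$.*

Up to lower-order terms in the exponents, parts (a) and (b) say that a list of adaptation times is achievable exactly when it satisfies the Kraft inequality $\sum_be^{-\kappa n(b)}\le1$. Adaptation times thus obey the same constraint as codeword lengths.

The theorem also identifies which diversity matters. The mean adaptation time is at least $1/\kappa$ times the cross-entropy $\sum_bp_b\log(1/\nu(b))$, up to lower-order terms. For equally likely tasks, the uniform profile minimizes this bound. That is the distribution sought by the maximum-entropy variant of evolvability ES. The relevant profile, however, is that of distant descendants as well as immediate offspring.

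### 5.4 Seeding an Evolution Strategy

In [1], evolvable genomes were used to seed the ES of Salimans et al. [19]. That algorithm averages mutations, so it is not a mutation–selection algorithm.

Let $\mathcal W$ be a finite set of unit vectors in $\mathbb R^N$, and let $\eta>0$. In each generation, a **$\mathcal W$-strategy** draws mutations $\xi_1,\dots,\xi_N$, chooses $a\in\mathcal W$ using any information available so far, and moves its center by $\eta\sum_ia_i\xi_i$. For a rank-based ES, $\mathcal W$ consists of the permutations of one weight vector. The Gaussian width of $\mathcal W$ is

$$
w=\mathbb E\max_{a\in\mathcal W}a\cdot G,\qquad G\sim\mathcal N(0,I_N).
$$

Let $K_{\mathcal W}(T,L)$ be the supremum, over all dimensions and representations, of the number of behaviors $b$ with the following property: under some $\mathcal W$-strategy, the center after $T$ generations holds $b$ for $L$ generations with probability at least $\frac12$.

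**Theorem 4.** *Let $T\ge1$ and $\ell=L/\eta^2\ge1$. Then*

$$
\frac{wT}{\sqrt{T+\ell}}-8\ \le\ \sqrt{2\log K_{\mathcal W}(T,L)}\ \le\ \frac{wT+6\sqrt{T\log(eT)\log|\mathcal W|}}{\sqrt{T+\ell}}+4 .
$$

As $T\to\infty$ with the other parameters fixed, the capacity is $w^2/2$ nats per generation. Since $w\le\sqrt N$, this never exceeds $1/2$ nat per evaluation. For large $N$, the law of large numbers for order statistics gives the following rates.

| Weights | Nats per evaluation |
|---|---|
| Equal weights on the best fraction $q$ | $\psi(q)\le\kappa$ |
| Centered ranks, as in [1, 19] | $3/(2\pi)\approx0.477$ |
| Expected normal order statistics, as in [15] | $1/2$ |

Weighted recombination therefore improves on the best mutation–selection algorithm by a factor of up to $1/(2\kappa)\approx2.47$.

### 5.5 Other Mutation Operators

The constant $\kappa$ reflects the geometry of Gaussian mutation. The definitions of Section 4.1 make sense for any fixed Markov kernel used as a mutation operator, and in that generality the answer is different.

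**Proposition 2.** *Over all genome spaces, mutation kernels and representations, the largest number of $(n,0)$-evolvable behaviors is $\exp\big(n/e+O(\sqrt{n\log n})\big)$.*

By contrast, letting the algorithm choose each Gaussian variance from a fixed set $\{1,\dots,M\}$ leaves the rate at $\kappa$. See the remark in supplemental section S3.

## 6 Discussion and Conclusion

These results give evolvability a unit and a maximum. A representation can place exponentially many heritable behaviors within reach of one seed, and it can favor likely tasks just as an optimal code favors likely messages. It cannot raise the rate above $\kappa$ for mutation and selection, or above $1/2$ for weighted recombination. What evolvability ES can hope to learn is thus a good allocation of this budget.

The results have three limitations.

- The matching constructions give each task a graded fitness function. They show that the bounds cannot be improved, but a particular domain, such as locomotion, may have rewards too uninformative to approach them.
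- The error term $n^{4/5}\log n$ in Theorem 1 is probably not optimal.
- The algorithms considered have no crossover between separate lineages, covariance adaptation, momentum or weight decay.

The capacity with crossover is the most natural open question. Another is whether optimizing the neutral profile of Section 5.3, in place of one-generation diversity, produces better seeds in practice.

---

# Supplemental Information

Section S1 collects standard facts and properties of $\psi$. Sections S2 and S3 prove Theorem 1, and S4 proves Proposition 1. Section S5 deduces Theorems 2 and 3. Sections S6 and S7 prove Theorem 4 and Proposition 2.

## S1 Preliminaries

We use four standard facts about a standard Gaussian vector $G$. The first three can be found in [20].

- **Poincaré inequality.** $\operatorname{Var}F(G)\le\mathbb E|\nabla F(G)|^2$.
- **Concentration.** If $F$ is $\Lambda$-Lipschitz, then $\log\mathbb Ee^{F(G)}\le\mathbb EF(G)+\Lambda^2/2$.
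- **Nelson's hypercontractivity.** If $m>0$, $c^2=m/(m+L)$ and $r\ge1$, then $\|P_LF\|_{L^r(\gamma_m)}\le\|F\|_{L^{1+c^2(r-1)}(\gamma_{m+L})}$.
- **Talagrand's inequality** [21]. A random vector $Y$ with law $Q$ can be coupled with $G$ so that $\mathbb E|Y-G|^2\le2\,\mathrm{KL}(Q\,\|\,\gamma_1)$. The coupling can be chosen measurably in $Q$ [22, Corollary 5.22].

**Lemma S1.**

*(a) The function $\bar\psi$ is concave, dominates $\psi$, and has slope at least $-1/\pi$. It has a unique maximizer.*

*(b) The two expressions in (3) agree. In particular, $\max\bar\psi=\kappa$.*

*(c) A maximizing $v$ in (3) satisfies $0<v\le2$ and $v^2(n+L)=O(\mathcal C(n,L))$.*

*Proof.* (a) Write $q=\Phi(-a)$ and $z=\varphi(a)/q=\mathbb E[G\mid G>a]$. Then $da/dq=-1/\varphi(a)$ and $dz/dq=(a-z)/q$. It follows that

$$
\psi'(q)=za-\frac{z^2}2,\qquad\psi''(q)=\frac{(z-a)^2-1}{q}.
$$

By log-concavity, the mean excess $z-a$ decreases in $a$. It equals $\sqrt{2/\pi}<1$ at $a=0$ and tends to infinity as $a\to-\infty$. So there is $q_1\in(\frac12,1)$ such that $\psi$ is strictly concave on $[0,q_1]$ and convex on $[q_1,1]$.

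The tangent to $\psi$ at $\frac12$ is $(1-q)/\pi$. It dominates $\psi$ on $[0,q_1]$ by concavity. It agrees with $\psi$ at $1$, so it also dominates $\psi$ on $[q_1,1]$ by convexity. All claims in (a) follow.

(b) Consider

$$
F(v,a)=nv\varphi(a)-\tfrac{v^2}{2}\,(n\Phi(-a)+L).
$$

For fixed $v>0$, the best $a$ is $v/2$, with value $n\rho(v)-Lv^2/2$. For fixed $a$, the best $v$ is $n\varphi(a)/(n\Phi(-a)+L)$, with value $n^2\varphi(a)^2/(2(n\Phi(-a)+L))$. This proves (3). The case $L=0$ gives $\max\bar\psi=\kappa$.

(c) The maximum is positive, and it is attained because $\rho(v)\to0$ as $v\to\infty$. At a maximizer both optimality relations from (b) hold. Hence

$$
v\le\varphi(a)/\Phi(-a)\le a+1=v/2+1,
$$

so $v\le2$. Finally, $\mathcal C=\frac{v^2}{2}(n\Phi(-a)+L)\ge\frac12\Phi(-1)\,v^2(n+L)$. ∎

## S2 The Effect of One Mutation

Fix a Borel set $A$ and a large $n$. Put

$$
h=\max(\mathbf 1_A,e^{-n}),\qquad U_s=\log P_sh\quad(s\ge0).
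$$

Choose the parameters

$$
s_0=\lceil n^{4/5}\rceil,\qquad k=\lceil n^{3/5}\rceil,\qquad B=\frac{2n}{s_0},\qquad\varepsilon=\sqrt{B/k}.
$$

Then $kB=O(n^{4/5})$ and $\varepsilon=O(n^{-1/5})$. We take $n$ large enough that $\varepsilon\le\frac12$. For $s\ge s_0+k$, the smoothed potential is

$$
V_s=P_kU_{s-k}.
$$

**Lemma S2.** *For $s\ge s_0+k$, the following hold everywhere on $\mathbb R^d$:*

$$
V_s\le U_s\le V_s+kB/2,\qquad\|\nabla^2V_s\|_{\mathrm{HS}}\le\varepsilon .
$$

*Proof.* Let $r=s-k\ge s_0$. The vector $\mu=\sqrt r\,\nabla U_r(x)$ is the mean of the law $Q$ with density $h(x+\sqrt r\,\cdot)/P_rh(x)$ relative to $\gamma_1$. This density is at most $e^n$, so $\mathrm{KL}(Q\|\gamma_1)\le n$. The entropy inequality gives

$$
|\mu|^2=\mathbb E_Q[\mu\cdot G]\le\mathrm{KL}(Q\|\gamma_1)+\log\mathbb E_{\gamma_1}e^{\mu\cdot G}\le n+|\mu|^2/2 .
$$

Hence $|\nabla U_r|^2\le2n/r\le B$.

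Now $U_s(x)=\log\mathbb E\exp U_r(x+\sqrt kG)$, and the exponent is $\sqrt{kB}$-Lipschitz in $G$. Jensen's inequality and concentration give the first claim.

For the second claim, Gaussian integration by parts gives

$$
\partial_i\partial_jV_s(x)=k^{-1/2}\,\mathbb E\big[G_i\,\partial_jU_r(x+\sqrt kG)\big].
$$

The $G_i$ are orthonormal in $L^2$. Apply Bessel's inequality for each $j$ and sum over $j$. This yields $\|\nabla^2V_s(x)\|_{\mathrm{HS}}^2\le k^{-1}\mathbb E|\nabla U_r(x+\sqrt kG)|^2\le B/k$. ∎

**Lemma S3.** *Let $s\ge s_0+k+1$, $x\in\mathbb R^d$ and $\xi\sim\gamma_1$. Put $X(\xi)=V_{s-1}(x+\xi)-V_s(x)$. Then $\mathbb Ee^X\le1$, and every event $\mathcal E$ satisfies*

$$
\mathbb E[X\mathbf 1_{\mathcal E}]\le\psi(\mathbb P(\mathcal E))+2\varepsilon .
$$

*Proof.* Let $W\sim\gamma_k$ be independent of $\xi$. By Jensen's inequality,

$$
e^{X(\xi)}\le\mathbb E_W\,\frac{P_{s-k-1}h(x+W+\xi)}{P_{s-k}h(x+W)} .
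$$

For each value of $W$, the ratio has mean one in $\xi$. So $\mathbb Ee^X\le1$.

Write $X=\mu+g\cdot\xi+Z$, where $\mu=\mathbb EX$ and $g=\mathbb E\nabla X$. Then $\mathbb EZ=0$. Two applications of the Poincaré inequality, together with Lemma S2, give

$$
\mathbb EZ^2\le\mathbb E|\nabla X-g|^2\le\mathbb E\|\nabla^2X\|^2_{\mathrm{HS}}\le\varepsilon^2 .
$$

Next we bound $\mu$. Shift the Gaussian by $g$, then apply Jensen's inequality and Taylor's theorem:

$$
\begin{aligned}
0\ge\log\mathbb Ee^{X(\xi)}
&=\log\mathbb E\,e^{X(\xi+g)-g\cdot\xi-|g|^2/2}\\
&\ge\mathbb EX(\xi+g)-\tfrac12|g|^2\\
&\ge\mu+|g|^2-\tfrac\varepsilon2|g|^2-\tfrac12|g|^2 .
\end{aligned}
$$

Thus $\mu\le-(1-\varepsilon)|g|^2/2$.

Let $q=\mathbb P(\mathcal E)$. Among events of probability $q$, a half-space maximizes $\mathbb E[(g\cdot\xi)\mathbf 1_{\mathcal E}]$. Therefore

$$
\mathbb E[X\mathbf 1_{\mathcal E}]\le|g|\,\varphi(\Phi^{-1}(q))-\frac{(1-\varepsilon)q|g|^2}{2}+\varepsilon\le\frac{\psi(q)}{1-\varepsilon}+\varepsilon .
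$$

Since $\psi\le\frac12$ and $\varepsilon\le\frac12$, the right side is at most $\psi(q)+2\varepsilon$. ∎

## S3 Proof of Theorem 1

Write $\omega=n^{4/5}$. The implied constants below do not depend on $C$. For $n$ large in terms of $C$ we have $E_m\le n$, and so

$$
U_m(0)\le\log\big(\gamma_m(A)+e^{-n}\big)\le\log2-E_m. \tag{S1}
$$

**Step 1: no single birth gains much.** Consider a birth of depth $j\le m$. Conditionally on the past, the exponential of

$$
U_{m-j}(\text{child})-U_{m-j+1}(\text{parent})
$$

has mean one. By Markov's inequality and a union bound, all these increments are at most $4\log n$, except on an event of probability at most $n^{-3}$.

Suppose first that $m\le s_0+k$. Outside that event, a genome $x\in A$ of depth $m$ would satisfy

$$
0=U_0(x)\le U_m(0)+O(\omega\log n).
$$

This contradicts (S1) when $C$ is large. From now on assume $m'=m-s_0-k\ge1$.

**Step 2: the record score grows slowly.** Let $q\mapsto\alpha+\beta q$ be the tangent to $\bar\psi$ at $m/n$. By Lemma S1,

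$$
\psi(q)\le\alpha+\beta q\ \text{ on }[0,1],\qquad\alpha\ge0,\qquad\beta\ge-1/\pi,\qquad n\alpha+m\beta=n\bar\psi(m/n).
$$

Give a genome $x$ of depth $j\le m'$ the score $V_{m-j}(x)-\beta j$. If the $t$-th birth has depth at most $m'$, let $I_t$ be the positive part of the child's score minus the parent's score. Otherwise let $I_t=0$.

A parent's score is at most the current record, so birth $t$ raises the record by at most $I_t$. Every score in the run is therefore at most $V_m(0)+\sum_tI_t$.

Conditionally on the past, $I_t$ is either zero or $(X-\beta)_+$, with $X$ as in Lemma S3. Apply that lemma to $\mathcal E=\{X>\beta\}$. We obtain

$$
\mathbb E[I_t\mid\text{past}]\le\alpha+2\varepsilon,\qquad\mathbb E[e^{I_t}\mid\text{past}]\le1+e^{-\beta}\le3 .
$$

For $0\le\theta\le1$ and $I\ge0$ we have $e^{\theta I}\le1+\theta I+\theta^2e^I$. Hence

$$
\mathbb E[e^{\theta I_t}\mid\text{past}]\le\exp\big(\theta(\alpha+2\varepsilon)+3\theta^2\big).
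$$

Taking $\theta=n^{-1/2}$ and applying Markov's inequality gives

$$
\mathbb P\Big(\sum_tI_t>n(\alpha+2\varepsilon)+\omega\Big)\le e^{3-n^{3/10}}\le n^{-3}
$$

for large $n$.

**Step 3: conclusion.** Suppose neither exceptional event occurs and some genome $x\in A$ has depth $m$. Let $y$ be its ancestor of depth $m'$. Step 1, Lemma S2 and Step 2 give, in turn,

$$
\begin{aligned}
0=U_0(x)&\le U_{s_0+k}(y)+4(s_0+k)\log n\\
&\le V_{s_0+k}(y)+O(\omega\log n)\\
&\le V_m(0)+\beta m'+n\alpha+2\varepsilon n+O(\omega\log n).
\end{aligned}
$$

We have $V_m(0)\le U_m(0)$, $\beta m'\le\beta m+(s_0+k)/\pi$ and $\varepsilon n=O(\omega)$. By (S1), the last line is therefore at most

$$
-C\omega\log n+O(\omega\log n).
$$

This is negative for a large absolute constant $C$, a contradiction. ∎

**Remark (several step sizes).** Suppose the algorithm may choose each variance $\sigma^2$ from a fixed set $\{1,\dots,M\}$. Replace depth by accumulated variance, an integer $m\le Mn$. Three changes are needed.

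1. Lemma S3 holds for $X=V_{s-\sigma^2}(x+\sigma\xi)-V_s(x)$ whenever $s-\sigma^2\ge s_0+k$, with $M\varepsilon$ in place of $\varepsilon$.
2. In Step 2, use $(\alpha,\beta)=(\kappa,0)$.
3. In Step 3, let $y$ be the last ancestor with accumulated variance at most $m'$. At most $s_0+k$ births separate it from $x$.

Theorem 1 then holds for large $n$ with $E_m=\kappa n+C_M\,\omega\log n$.

## S4 Proof of Proposition 1

Take $D=1600\tau^3$. Choose unit vectors with $|u_b\cdot u_c|\le1/(100\tau)$ for $b\ne c$. Random sign vectors and Hoeffding's inequality show that these exist in dimension $O(\tau^2\log(2K))$.

Run the (1+1)-ES on task $b$ for $n$ evaluations. Then apply $L$ unselected mutations to its final genome, and call the result $z$. We first analyze an idealized run in which $t(y)$ in (1) is replaced by the true depth.

In the idealized run, a mutation is accepted exactly when its component along $u_b$ exceeds $v/2$. Let $\mathcal G$ be generated by the $u_b$-components of all $n+L$ mutations. Given $\mathcal G$, the genealogy is fixed, and all other components are still independent standard Gaussians.

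**The clock is correct.** Given $\mathcal G$, a genome of depth $j\le\tau$ has $|y|^2/D$ with mean $j$ and variance $2j^2/D$. By Chebyshev's inequality, $t(y)\ne j$ with probability at most $8\tau^2/D$. There are at most $2\tau$ genomes to check, namely the $n$ mutants and $z$. So the real and idealized runs agree, including the behavior of $z$, with probability at least $0.99$.

**The target coordinate is large.** With $G_0,\dots,G_n$ independent standard normals,

$$
\lambda_b(z)=\log p_b+\sum_{i=1}^n\big(vG_i-\tfrac{v^2}2\big)_++v\sqrt L\,G_0-\tfrac{Lv^2}2 .
$$

This has mean $\log p_b+n\rho(v)-Lv^2/2$ and variance at most $v^2(n+L)$. By (2) and Chebyshev's inequality, $\lambda_b(z)\ge8$ with probability at least $0.99$.

**The other coordinates are small.** Let $S$ be the $u_b$-component of $z$, and let $j$ be the depth of $z$. Both are $\mathcal G$-measurable. Since $\mathbb E|S|\le n+L\le\tau$, we have $|S|\le100\tau$ with probability at least $0.99$. On that event, for each $c\ne b$,

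$$
\mathbb E[e^{\lambda_c(z)}\mid\mathcal G]=p_c\exp\Big(vS\,(u_b\cdot u_c)-\tfrac{v^2j}{2}(u_b\cdot u_c)^2\Big)\le e^2p_c .
$$

By Markov's inequality, $\sum_{c\ne b}e^{\lambda_c(z)}\le100e^2<e^7$ with conditional probability at least $0.99$.

Altogether, $z$ has behavior $b$ with probability at least $0.96$. By Markov's inequality, the final genome of the run fails to hold $b$ with probability at most $0.08$. ∎

## S5 Proofs of Theorems 2 and 3

### S5.1 Theorem 2

**Lower bound.** Apply Proposition 1 with $p$ uniform, $\tau=n+L$, and a maximizing $v$ from (3). By Lemma S1(c), $v\sqrt{n+L}=O(\sqrt{\mathcal C})$. So (2) holds whenever $\log K\le\mathcal C-O(\sqrt{\mathcal C}+1)$. If this bound is negative, use the trivial bound $K(n,L)\ge1$.

**Upper bound.** Let $b$ be $(n,L)$-evolvable, and put $A_b'=\{P_L\mathbf 1_{A_b}\ge\frac12\}$. For some $m\le n$, an algorithm reaches $A_b'$ at depth $m$ with probability at least $1/(2n+2)$, which exceeds $2n^{-3}$. Theorem 1 gives

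$$
\gamma_m(A_b')>e^{-E_m}. \tag{S2}
$$

If $m=0$, then $0\in A_b'$, so $\gamma_L(A_b)\ge\frac12$.

If $m\ge1$, put $c^2=m/(m+L)$ and $r=\sqrt{E_m}/c\ge1$. Hypercontractivity gives

$$
\tfrac12\,\gamma_m(A_b')^{1/r}\le\gamma_{m+L}(A_b)^{1/(1+c^2(r-1))}.
$$

Taking logarithms,

$$
\log\frac1{\gamma_{m+L}(A_b)}\le(1+c^2r)\Big(\frac{E_m}r+1\Big)=\big(1+c\sqrt{E_m}\big)^2 . \tag{S3}
$$

It remains to bound $c^2E_m$. With $q=m/n$,

$$
c^2\,n\bar\psi(q)=\frac{n^2\,q\bar\psi(q)}{nq+L}\le\mathcal C .
$$

For $q\le\frac12$ this inequality is immediate from (3). For $q>\frac12$, the numerator satisfies $q\bar\psi(q)=q(1-q)/\pi\le1/(4\pi)$, so the expression is at most its value at $q=\frac12$.

Also $c^2\le n/(n+L)$, while taking $a=0$ in (3) gives $\mathcal C\ge n^2/(4\pi(n+L))$. Hence

$$
c^2E_m\le\big(1+O(n^{-1/5}\log n)\big)\,\mathcal C .
$$

By (S3), every $(n,L)$-evolvable behavior therefore satisfies

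$$
\sum_{m=0}^n\gamma_{m+L}(A_b)\ge\exp\Big(-\big(1+O(n^{-1/5}\log n)\big)\mathcal C-O(\sqrt{\mathcal C}+1)\Big).
$$

The sets $A_b$ are disjoint, so the left sides sum to at most $n+1$. This proves the upper bound.

If $L=o(n^2/\log n)$, then $\mathcal C/\log n\to\infty$, and the asymptotic statement follows. ∎

### S5.2 Theorem 3

(a) Put $n=\max(n(b),n_0)$. By (S2) with $L=0$, some $m\le n$ satisfies

$$
\gamma_m(A_b)>\exp(-\kappa n-Cn^{4/5}\log n).
$$

Since $\nu(b)\ge\gamma_m(A_b)/(n+2)^2$, the claim follows.

(b) Let $n_b$ be the least integer with $\kappa n_b\ge\log(1/p_b)+20\sqrt{n_b}+8$. Then $\kappa n_b$ is at most the stated bound. Apply Proposition 1 with $L=0$, with $v$ maximizing $\rho$, and with $\tau=\max_bn_b$. It gives $n(b)\le n_b$ for every $b$.

(c) The upper bound follows from (b) and the concavity of the square root. For the lower bound, let $\bar n=\sum_bp_b\,n(b)$. We may assume $\bar n\le H/\kappa$. Gibbs' inequality, part (a) and concavity give

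$$
H\le\sum_bp_b\log\frac1{\nu(b)}\le\kappa\bar n+C'(1+\bar n)^{5/6}\le\kappa\bar n+O(1+H^{5/6}).\qquad∎
$$

## S6 Proof of Theorem 4

Rescale the genome space by $1/\eta$. The final center is $\sum_{t\le T}Y_t$, where each $Y_t$ has the form $\sum_ia_i\xi_i$. Its unselected descendant is

$$
z=\sum_{t=1}^TY_t+G_{T+1},
$$

with $G_{T+1}\sim\gamma_\ell$ independent of the run.

### S6.1 Upper Bound

Fix a behavior $b$ counted by $K_{\mathcal W}(T,L)$ and a strategy that achieves it. Then $\mathbb P(z\in A_b)\ge\frac14$. We will show that $\gamma_{T+\ell}(A_b)$ cannot be too small.

**Each step is a Gaussian plus a small shift.** For each fixed $a\in\mathcal W$, the vector $\sum_ia_i\xi_i$ has law $\gamma_1$. By a union bound, the law of $Y_t$ given $Y_1,\dots,Y_{t-1}$ therefore has density at most $|\mathcal W|$ relative to $\gamma_1$.

Its conditional mean $\mu_t$ satisfies $|\mu_t|\le w$. Indeed, $e\cdot Y_t\le\max_a\sum_ia_i(e\cdot\xi_i)$ for every unit vector $e$.

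Apply Talagrand's inequality successively to these conditional laws. This realizes the process so that

$$
Y_t=G_t+\mu_t+D_t .
$$

Conditionally on the earlier pairs $(Y_j,G_j)$, the vector $G_t$ is standard Gaussian, and $D_t$ has mean zero and second moment at most $2\log|\mathcal W|$.

**The shifts form a predictable drift.** Put $\tau_t=1$ for $t\le T$ and $\tau_{T+1}=\ell$. Define

$$
f_t=\frac{T\mu_t}{T+\ell}\ \ (t\le T),\qquad f_{T+1}=\frac{\sum_{j\le T}\mu_j}{T+\ell},\qquad f_t'=\sum_{j<t}\frac{D_j}{T-j+\ell}\ \ (t\le T+1).
$$

The vector $F_t=f_t+f_t'$ is determined before $G_t$ is drawn. Moreover $\sum_t\tau_tf_t=\sum_j\mu_j$ and $\sum_t\tau_tf_t'=\sum_jD_j$. Hence

$$
z=\sum_{t=1}^{T+1}(G_t+\tau_tF_t).
$$

The bound $|\mu_t|\le w$ gives $\sum_t\tau_t|f_t|^2\le w^2T^2/(T+\ell)$. The $D_j$ are orthogonal in $L^2$, so

$$
\mathbb E\sum_t\tau_t|f_t'|^2=\sum_{j=1}^T\frac{\mathbb E|D_j|^2}{T-j+\ell}\le\frac{4T\log(eT)\log|\mathcal W|}{T+\ell}.
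$$

The last step uses $(T+\ell)/(i+\ell)\le2T/(i+1)$ for $0\le i<T$ and $\ell\ge1$.

Set

$$
R=\frac{wT+6\sqrt{T\log(eT)\log|\mathcal W|}}{\sqrt{T+\ell}} .
$$

By Markov's inequality and the triangle inequality, the event $\mathcal E=\{\sum_t\tau_t|F_t|^2\le R^2\}$ has probability at least $\frac78$.

**Change of measure.** Let

$$
\Lambda=\exp\Big(-\sum_tF_t\cdot G_t-\tfrac12\sum_t\tau_t|F_t|^2\Big).
$$

Each factor of $\Lambda$ has conditional mean one. Under the probability measure $\Lambda\,d\mathbb P$, the vectors $G_t+\tau_tF_t$ are independent with laws $\gamma_{\tau_t}$. Therefore

$$
\gamma_{T+\ell}(A_b)=\mathbb E[\Lambda\,\mathbf 1_{A_b}(z)].
$$

Let $\chi_t$ be the indicator of $\sum_{j\le t}\tau_j|F_j|^2\le R^2$, which is predictable. The sum $\sum_t\chi_tF_t\cdot G_t$ has mean zero and variance at most $R^2$. It therefore exceeds $4R$ with probability at most $\frac1{16}$. On $\mathcal E$ it equals $\sum_tF_t\cdot G_t$.

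So with probability at least $\frac14-\frac18-\frac1{16}=\frac1{16}$, we have both $z\in A_b$ and $\Lambda\ge e^{-4R-R^2/2}$. Thus

$$
\gamma_{T+\ell}(A_b)\ge\tfrac1{16}\,e^{-4R-R^2/2}.
$$

The sets $A_b$ are disjoint, so

$$
2\log K_{\mathcal W}\le R^2+8R+2\log16\le(R+4)^2 .
$$

### S6.2 Lower Bound

Take genomes in $\mathbb R^K$, and let the behavior be the index of the largest coordinate. For task $b$, choose $a\in\mathcal W$ to maximize the $b$-th coordinate of the step. When $\mathcal W$ consists of the permutations of one vector, this is the rank-based ES with fitness $x_b$.

The function $g\mapsto\max_aa\cdot g$ is 1-Lipschitz. So $z_b$ has mean $wT$ and variance at most $T+\ell$. Every other coordinate of $z$ has law $\mathcal N(0,T+\ell)$.

By Chebyshev's inequality and a union bound, the following both hold except with probability at most $\frac19+e^{-9/2}<\frac14$:

$$
z_b>wT-3\sqrt{T+\ell},\qquad\max_{c\ne b}z_c\le\big(\sqrt{2\log K}+3\big)\sqrt{T+\ell}.
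$$

Suppose $\sqrt{2\log K}\le wT/\sqrt{T+\ell}-6$. Then $z$ has behavior $b$ with probability above $\frac34$. By Markov's inequality, the center holds $b$ with probability at least $\frac12$.

Rounding $K$ down to an integer reduces $\sqrt{2\log K}$ by at most $\sqrt{2\log2}<2$. If $wT/\sqrt{T+\ell}<6$, the claimed bound follows from $K_{\mathcal W}\ge1$. ∎

## S7 Proof of Proposition 2

**Upper bound.** Let $Q$ be the mutation kernel. Fix a target $A$ and a depth $m\le n$. Give a genome $x$ of depth $j\le m$ the score $\log Q^{m-j}\mathbf 1_A(x)$. Almost surely, a genome of score $-\infty$ has only descendants of score $-\infty$, so such genomes can be ignored.

For any other parent, the increment $X$ of the score satisfies $\mathbb Ee^X=1$. Since $X_+\le e^{X-1}$, we have $\mathbb EX_+\le1/e$. Also $\mathbb Ee^{X_+}\le2$.

Argue as in Step 2 of section S3, with $\theta=t/(4n)$. For $0\le t\le4n$, the record score rises by more than $n/e+t$ with probability at most $e^{-t^2/(8n)}$.

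Take $t=5\sqrt{n\log n}$ and a union bound over $m$. For large $n$, every $(n,0)$-evolvable behavior then has neutral probability at least $e^{-n/e-t}$ at some depth $m\le n$. There are at most $(n+1)e^{n/e+t}$ such behaviors.

**Lower bound.** Let genomes be subsets of $\{1,\dots,K\}$, with the full set as the seed. A mutation retains each element independently with probability $1/e$. Behavior $b$ is the single genome $\{b\}$.

For task $b$, accept a mutant exactly when it contains $b$. By Chebyshev's inequality, at least $n/e-\sqrt n$ mutants are accepted with probability at least $\frac34$. Given that event, some other element survives with probability at most $Ke^{-n/e+\sqrt n}$. This is below $\frac14$ when $\log K\le n/e-\sqrt n-2$, and then all $K$ behaviors are $(n,0)$-evolvable. ∎
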